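\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{mathtools}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lem}{Lemma}
\journal{}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}

\begin{document}

\begin{frontmatter}

\title{The Wasserstein rate of the empirical measure, by resampling and sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the sharp rate at which the empirical measure converges in $W_p$, for every finite $p$ and in every dimension, when the density is bounded away from zero and infinity on the flat torus or the cube. Resampling part of the data reduces the problem to the uniform law. Two uniform samples are then matched by sorting them.
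\end{abstract}

\end{frontmatter}

Given $1\leq p<\infty$ and probability measures $\mu,\nu$ on a compact metric space $(\Omega,\rho)$, write
\[
W_p(\mu,\nu)\defeq \Big(\inf_\pi \iint \rho(x,y)^p\,\dd\pi(x,y)\Big)^{1/p}
\]
for their Wasserstein distance, where $\pi$ runs over the couplings of $\mu$ and $\nu$. Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\mu_n=\frac1n\sum_j\delta_{X_j}$. We are interested in the error
\[
e_n(\mu)\defeq \big(\E W_p^p(\mu_n,\mu)\big)^{1/p}.
\]

For the uniform law on the square, the order of this error was found by Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Their algorithm repeatedly bisects boxes and stretches each half according to the number of points it contains; Talagrand and Yukich \cite{TY} refined its analysis. Higher dimensions are treated in \cite{Tal}. A second line of work relies on smoothing and on the Poisson equation \cite{AST,Led}, and has led to exact asymptotics for uniform points on the two-dimensional torus \cite{AGGT}. Its simplest representative is the Fourier argument of Bobkov and Ledoux \cite{BL}, which covers $p=1$, and also $p=2$ for the uniform law once $W_2$ has been compared with a negative Sobolev norm. Divol \cite{Div} handles every finite $p$ and every density bounded above and below on the torus. He combines such a comparison \cite{Pey} with the Mikhlin multiplier theorem and the inequalities of Rosenthal and Hausdorff--Young.

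This note proves Divol's theorem with none of these tools. The argument applies to the cube as well, and keeps track of the constant.

\begin{theorem*}
Let $\Omega$ be the flat torus $\R^d/\Z^d$ or the cube $[0,1]^d$. Let $\mu$ be a probability measure on $\Omega$ whose density satisfies $0<\fmin\leq f\leq\fmax<\infty$. For all $1\leq p<\infty$ and $n\geq2$,
\[
\E W_p(\mu_n,\mu)\leq e_n(\mu)\leq Cr_n,\qquad
r_n\defeq\begin{cases}
n^{-1/d}&\text{if } d\geq3,\\
(\log n)^{1/2}n^{-1/2}&\text{if } d=2,\\
n^{-1/2}&\text{if } d=1.
\end{cases}
\]
One can take $C=C_0\,d^{1/2}p^{3/2}\fmax/\fmin$, with $C_0$ a universal constant.
\end{theorem*}

The only properties of $W_p$ that we need are the triangle inequality and the convexity of $W_p^p$. They suffice to show that a bounded change of density alters $e_n$ by at most a constant factor (Lemma~\ref{lem:density}). For the uniform law, we label the points of a sample by splitting it at successive medians. The point carrying a given label is concentrated at scale $r_n$ (Lemma~\ref{lem:sort}), so two samples can be matched label by label. One scalar recursion gives this concentration for all $p$ and $d$ at once, with no smoothing and no exceptional event to discard.

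Several ingredients are borrowed. Recursive halving is the idea of \cite{AKT,TY}, which are the closest precedents for our treatment of the uniform law. Cutting at medians produces Bentley's $k$-d tree \cite{Ben}, which has been used to build transport maps in \cite{NIO,ZWZ}. The role of independent Beta variables in such trees is well known \cite{WZ}, and for $d=1$ the labelled points are the usual order statistics, as in \cite{BL1}. The absorption step that ends the proof of Lemma~\ref{lem:density} appears in \cite[Corollary~2.2]{Koch}. We have not seen Lemmas~\ref{lem:density} and~\ref{lem:sort} themselves elsewhere.

\section*{The proof}

The projection of the cube onto the torus is $1$-Lipschitz, so it is enough to treat $\Omega=[0,1]^d$ with the Euclidean distance. Since $e_n(\mu)$ is nondecreasing in $p$, we also take $p\geq2$. Let $\lambda$ be the uniform law on $\Omega$.

An average of couplings is a coupling of the averaged marginals. Hence random probability measures $\alpha,\beta$ satisfy
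\begin{equation}\label{eq:convex}
W_p^p(\E\alpha,\E\beta)\leq \E W_p^p(\alpha,\beta)
\end{equation}
(see \cite[Theorem~4.8]{Vil}). In particular, common mass can be left in place: if $\alpha,\beta$ are probability measures, $0\leq t\leq 1$, and $\gamma$ is a nonnegative measure of mass $1-t$, then
\begin{equation}\label{eq:common}
W_p(t\alpha+\gamma,\,t\beta+\gamma)\leq t^{1/p}\,W_p(\alpha,\beta).
\end{equation}

\paragraph{Reduction to the uniform law}
The density enters only through the following lemma.

\begin{lem}\label{lem:density}
If $a\lambda\leq\mu\leq b\lambda$ with $0<a\leq1\leq b$, then $e_n(\mu)\leq (pb/a)\,e_n(\lambda)$.
\end{lem}

\begin{proof}
Write $\lambda=\mu/b+(1-1/b)\nu$, with $\nu$ a probability measure. Independently for each $j$, keep $X_j$ with probability $1/b$, and otherwise replace it by a fresh point of law $\nu$. The result is an $n$-sample of law $\lambda$. Its empirical measure $\lambda_n$ satisfies
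\[
\eta\defeq\E[\lambda_n\mid X_1,\dots,X_n]=\lambda+(\mu_n-\mu)/b.
\]
Applying \eqref{eq:convex} conditionally on the $X_j$ gives $\E W_p^p(\eta,\lambda)\leq e_n(\lambda)^p$.

Now set $t=a/b$ and consider the probability measure
\[
\xi\defeq(1-t)\mu+t\mu_n=a\eta+(\mu-a\lambda).
\]
It has the part $t\mu_n$ in common with $\mu_n$, and the part $\mu-a\lambda$ in common with $\mu$. Two uses of \eqref{eq:common} yield
\begin{align*}
W_p(\mu_n,\mu)&\leq W_p(\mu_n,\xi)+W_p(\xi,\mu)\\
&\leq(1-t)^{1/p}\,W_p(\mu_n,\mu)+a^{1/p}\,W_p(\eta,\lambda).
\end{align*}
As $(1-t)^{1/p}\leq1-t/p$ and $a\leq 1$, we get $W_p(\mu_n,\mu)\leq(p/t)\,W_p(\eta,\lambda)$. It remains to take $p$th moments.
\end{proof}

\paragraph{Sorting a uniform sample}
For a bounded real random variable $Y$, let $v(Y)$ be the least $v\geq0$ such that
\[
\E e^{s(Y-\E Y)}\leq e^{vs^2}\qquad\text{for all } s\in\R.
\]
Note that $v(1-Y)=v(Y)$. We need two standard facts. The first is the conditioning step behind Azuma's inequality, and a sharp form of the second is in \cite{MA}.

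\begin{lem}\label{lem:beta}
\textup{(i)} If $B$ and $Y$ are independent with values in $[0,1]$, then
\[
v(BY)\leq v(B)+(\E B)^2\,v(Y).
\]
\textup{(ii)} If $B$ is the $r$th smallest of $N$ independent uniform variables on $[0,1]$, then $\E B=r/(N+1)$ and $v(B)\leq1/N$.
\end{lem}

\begin{proof}
(i) Write $BY-\E[BY]=Y(B-\E B)+(\E B)(Y-\E Y)$. Integrating first in $B$ and using $Y^2\leq1$, we find
\[
\E e^{s(BY-\E[BY])}\leq e^{v(B)s^2}\,\E e^{s(\E B)(Y-\E Y)}\leq e^{(v(B)+(\E B)^2v(Y))s^2}.
\]

(ii) Put $m=r/(N+1)$. The density $g$ of $B$ is proportional to $x^{r-1}(1-x)^{N-r}$, so
\[
\big(x(1-x)g(x)\big)'=(N+1)(m-x)g(x).
\]
Integrating this identity gives $\E B=m$. Integrating it by parts against $e^{s(x-m)}$ shows that $\phi(s)\defeq\E e^{s(B-m)}$ satisfies
\[
\phi'(s)=\frac{s}{N+1}\,\E\big[B(1-B)e^{s(B-m)}\big].
\]
Thus $|(\log\phi)'(s)|\leq|s|/N$. As $\phi(0)=1$, this gives $\log\phi(s)\leq s^2/N$.
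\end{proof}

Let $S$ be a set of $2^k$ points of $\Omega$ with no tie in any coordinate, as is almost surely the case for a uniform sample. We label its points as $z_w(S)$, with $w$ a binary word of length $k$. If $k=0$, the only point receives the empty word. If $k\geq1$, let $i\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$. Rank the points by their $i$th coordinate, call $S_0$ the lower half and $S_1$ the upper half, and set
\[
z_{0u}(S)\defeq z_u(S_0),\qquad z_{1u}(S)\defeq z_u(S_1),\qquad u\in\{0,1\}^{k-1}.
\]
Each point receives exactly one label. The labels depend only on comparisons, so they do not change when an increasing map is applied to a coordinate.

\begin{lem}\label{lem:sort}
Let $S$ be a uniform sample of size $2^k$ and let $w\in\{0,1\}^k$. Every coordinate $Y$ of $z_w(S)$ satisfies
\[
v(Y)\leq V_k\defeq 4e^2\sum_{j=0}^k2^{-j}\,4^{-(k-j)/d}.
\]
\end{lem}

\begin{proof}
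Fix $\ell\in\{1,\dots,d\}$. Let $Y$ be the $\ell$th coordinate of $z_w(S)$, and let $v_k$ be the maximum of $v(Y)$ over $w\in\{0,1\}^k$. Lemma~\ref{lem:beta}(ii) with $N=1$ gives $v_0\leq1$.

Let $k\geq1$ and $N=2^k$, and let $i$ be the coordinate of the first cut. Suppose that $w=0u$, and let $B$ be the $(N/2+1)$th smallest value of $x_i$ on $S$. Given $B$ and the indices of the points that form $S_0$, these points are independent and uniform on $\{x\in\Omega:x_i<B\}$. Indeed, the joint density of the sample is constant, and lying in this box is the only constraint on them. Dividing their $i$th coordinates by $B$ therefore produces a uniform sample $S'$ of size $N/2$ in $\Omega$, independent of $B$. If $Y'$ is the $\ell$th coordinate of $z_u(S')$, then
\[
Y=Y'\quad\text{if } \ell\neq i,\qquad\qquad Y=BY'\quad\text{if } \ell=i.
\]
If $w=1u$, take instead for $B$ the $(N/2+1)$th smallest value of $1-x_i$, and obtain $S'$ from $S_1$ through the increasing map $x_i\mapsto1-(1-x_i)/B$. The only change is that $1-Y=B(1-Y')$ when $\ell=i$.

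In both cases $\E B=\frac12\big(1+\frac1{N+1}\big)\leq\frac12e^{1/N}$. Lemma~\ref{lem:beta} now gives
\begin{equation}\label{eq:recursion}
v_k\leq\begin{cases}
2^{-k}+\frac14\exp(2^{1-k})\,v_{k-1}&\text{if } k\equiv\ell \pmod d,\\
v_{k-1}&\text{otherwise.}
\end{cases}
\end{equation}
Iterate \eqref{eq:recursion} down to $v_0\leq 1$. A term $2^{-j}$ created at level $j$ picks up a factor $\frac14$ for each of the integers $j+1,\dots,k$ congruent to $\ell$, and there are at least $(k-j)/d-1$ of them. The exponential factors have product at most $e^2$. Hence $v_k\leq V_k$.
\end{proof}

\paragraph{Matching equal labels}
Choose $N=2^k$ with $N\leq n<2N$. The three regimes of the theorem are those of a geometric sum:
\[
\frac{V_k}{4e^2}=N^{-2/d}\sum_{j=0}^k2^{j(2/d-1)}\leq
\begin{cases}
5N^{-2/d}&\text{if } d\geq3,\\
(k+1)/N&\text{if } d=2,\\
2/N&\text{if } d=1.
\end{cases}
\]
Thus $V_k\leq C_1r_n^2$ with $C_1$ universal.

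Take a uniform $n$-sample with empirical measure $\lambda_n$. Let $S$ consist of $N$ of its points, drawn at random without replacement, and let $T$ be an independent uniform $N$-sample. Given the $n$-sample, the empirical measures of $S$ and $T$ have expectations $\lambda_n$ and $\lambda$. We apply \eqref{eq:convex} conditionally, and couple these two empirical measures by pairing equal labels:
\begin{equation}\label{eq:match}
e_n(\lambda)^p\leq\frac1N\sum_{w\in\{0,1\}^k}\E|z_w(S)-z_w(T)|^p.
\end{equation}
Unconditionally, $S$ and $T$ are independent uniform $N$-samples. By Lemma~\ref{lem:sort}, each coordinate $D$ of $z_w(S)-z_w(T)$ satisfies $\E e^{sD}\leq e^{2V_ks^2}$ for all $s\in\R$. Use the inequality $|x|^p\leq p^p(e^x+e^{-x})$ with $x=sD$ and $s=(p/V_k)^{1/2}$. It gives $\E|D|^p\leq2e^{2p}(pV_k)^{p/2}$. Summing the squared coordinates with the triangle inequality in $L_{p/2}$, we obtain
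\begin{equation}\label{eq:moments}
\big(\E|z_w(S)-z_w(T)|^p\big)^{1/p}\leq2e^2(dpV_k)^{1/2}\leq 2e^2(C_1dp)^{1/2}\,r_n.
\end{equation}
By \eqref{eq:match}, the same bound holds for $e_n(\lambda)$. Lemma~\ref{lem:density} with $a=\fmin$ and $b=\fmax$ then proves the theorem.\qed

\paragraph{Remark 1}
The proof of Lemma~\ref{lem:density} works for any two comparable probability measures on a compact metric space, so the roles of $\mu$ and $\lambda$ can be exchanged. Doing so with exponent $1$ gives
\[
\E W_p(\mu_n,\mu)\geq\E W_1(\mu_n,\mu)\geq\frac{\fmin}{\fmax}\,\E W_1(\lambda_n,\lambda).
\]
The classical lower bounds for the uniform law (see \cite{AKT} and \cite[Section~7]{BL}) therefore show that $r_n$ is the exact order for every $\mu$ in the theorem, including the logarithm when $d=2$.

\paragraph{Remark 2}
The matching in \eqref{eq:match} does not depend on $p$, and the bound \eqref{eq:moments} grows like $p^{1/2}$. Expanding the exponential, we get a universal constant $C_2$ such that
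\[
\E\exp\left(\frac{|z_w(S)-z_w(T)|^2}{C_2\,d\,r_N^2}\right)\leq2\qquad\text{for every } w\in\{0,1\}^k.
\]
For $d=2$ and $N$ a power of two, sorting thus also gives square exponential integrability of the kind established by Talagrand and Yukich \cite{TY}.

\begin{thebibliography}{99}

\bibitem{AKT}
M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady.
\newblock On optimal matchings.
\newblock {\em Combinatorica}, 4(4):259--264, 1984.

\bibitem{AST}
L.~Ambrosio, F.~Stra, and D.~Trevisan.
\newblock A PDE approach to a 2-dimensional matching problem.
\newblock {\em Probability Theory and Related Fields}, 173:433--477, 2019.

\bibitem{AGGT}
V.~Armegioiu, M.~Goldman, F.~Grotto, and D.~Trevisan.
\newblock Exact asymptotics for the 2D Euclidean random matching problem.
\newblock arXiv:2609.08717, 2026.

\bibitem{Ben}
J.~L. Bentley.
\newblock Multidimensional binary search trees used for associative searching.
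\newblock {\em Communications of the ACM}, 18(9):509--517, 1975.

\bibitem{BL1}
S.~Bobkov and M.~Ledoux.
\newblock One-dimensional empirical measures, order statistics, and Kantorovich transport distances.
\newblock {\em Memoirs of the American Mathematical Society}, 261(1259), 2019.

\bibitem{BL}
S.~Bobkov and M.~Ledoux.
\newblock A simple Fourier analytic proof of the AKT optimal matching theorem.
\newblock arXiv:1909.06193, 2019.

\bibitem{Div}
V.~Divol.
\newblock A short proof on the rate of convergence of the empirical measure for the Wasserstein distance.
\newblock arXiv preprint, January 2021.

\bibitem{Koch}
L.~Koch.
\newblock Geometric linearisation for optimal transport with strongly $p$-convex cost.
\newblock arXiv:2303.10760, version of April 2024.

\bibitem{Led}
M.~Ledoux.
\newblock On optimal matching of Gaussian samples.
\newblock {\em Zapiski Nauchnykh Seminarov POMI}, 457:226--264, 2017.

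\bibitem{MA}
O.~Marchal and J.~Arbel.
\newblock On the sub-Gaussianity of the Beta and Dirichlet distributions.
\newblock {\em Electronic Communications in Probability}, 22, 2017.

\bibitem{NIO}
L.~Nurbekyan, A.~Iannantuono, and A.~M. Oberman.
\newblock No-collision transportation maps.
\newblock arXiv:1912.02317, 2019.

\bibitem{Pey}
R.~Peyre.
\newblock Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance.
\newblock {\em ESAIM: Control, Optimisation and Calculus of Variations}, 24(4), 2018.

\bibitem{Tal}
M.~Talagrand.
\newblock The transportation cost from the uniform measure to the empirical measure in dimension $\geq3$.
\newblock {\em Annals of Probability}, 22(2):919--959, 1994.

\bibitem{TY}
M.~Talagrand and J.~E. Yukich.
\newblock The integrability of the square exponential transportation cost.
\newblock {\em Annals of Applied Probability}, 3(4):1100--1111, 1993.

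\bibitem{Vil}
C.~Villani.
\newblock {\em Optimal Transport: Old and New}.
\newblock Springer, 2009.

\bibitem{WZ}
G.~Walther and Q.~Zhao.
\newblock Beta-trees: multivariate histograms with confidence statements.
\newblock arXiv:2308.00950, 2023.

\bibitem{ZWZ}
Y.~Zhang, T.~Wang, and J.~Zhang.
\newblock SRRM: improving recursive transport surrogates in the small-discrepancy regime.
\newblock arXiv:2603.18781, 2026.

\end{thebibliography}

\end{document}
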